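# Sharp convergence rates and acceleration of smoothing gradient methods for composite sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a nonsmooth convex loss plus the penalty $\lambda\|Wx\|_0$ through its capped-$\ell_1$ relaxation. Yang, Pan and Wan showed that, when $W$ has full column rank, the accumulation points of one subsequence of their smoothing gradient descent (SGD) algorithm are lifted stationary points. First, we prove that the whole sequence converges as soon as it has an accumulation point, for every matrix $W$, every cap parameter, and inexactly solved subproblems. If $\sigma>1/2$ is the exponent in the smoothing rule, the objective error is $o(k^{-\tau})$ with $\tau=\max\{1-\sigma,1/(3\sigma+1)\}$. Both the range of $\sigma$ and the rate are sharp. Second, we give an accelerated algorithm whose iterates converge and whose error is $o(1/k)$. The same algorithm is polynomially faster for semialgebraic losses and linearly convergent for polyhedral losses. With an adaptive cap parameter, it converges at these rates to a strong local minimizer of the original problem. No rank condition or knowledge of the exactness threshold is needed.

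**Keywords:** composite sparsity; capped-$\ell_1$ penalty; smoothing method; convergence of iterates; sharp convergence rate

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

In image restoration, trend estimation and fused regression, the unknown vector becomes sparse only after a linear map $W\in\mathbb R^{p\times n}$ is applied. This leads to the problem
$$\min_{x\in\Omega}\ F_{\ell_0}(x):=f(x)+\lambda\|Wx\|_0,\qquad \Omega=\{x\in\mathbb R^n:l\le Wx\le u\},\tag{1.1}$$
where $\lambda>0$ and $f$ is convex but possibly nonsmooth. A typical loss is $f(x)=\frac1m\|Ax-b\|_1$. For $\nu>0$, the capped-$\ell_1$ relaxation of (1.1) is
$$\min_{x\in\Omega}\ F(x):=f(x)+\lambda\Phi(Wx),\qquad \Phi(Wx)=\sum_{i=1}^p\min\{1,|W_ix|/\nu\}.\tag{1.2}$$

For $W=I$ and small $\nu$, W. Bian and X. Chen [2] proved that the relaxation is exact. They introduced a smoothing proximal gradient method that resets the smoothing parameter to $\mu_0(k+1)^{-\sigma}$ whenever a descent test fails. Its iterates converge, with objective error $o(k^{-(1-\sigma)})$ for $\sigma\in(1/2,1)$. W. Yang, L. Pan and J. Wan [1] extended this method to matrices of full column rank, under the name SGD. Their main result [1, Theorem 3.5] says that the accumulation points of the iterates at which the smoothing parameter changes are lifted stationary points. It gives neither convergence nor a rate.

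Faster methods are known under other hypotheses. For $W=I$, F. Wu et al. [3] obtained the rate $O(\ln k/k)$ by extrapolated hard thresholding. For convex problems with a general smoothing function, W. Bian and F. Wu [4] obtained convergent iterates and the rate $o(\ln^s k/k)$, $s\in(1/2,1]$. The closest results are two recent accelerated ADMM schemes, which assume a loss $g(Ax)$ with a computable proximal map of $g$. W. Bian, H. Tao and F. Wu [5] treat the unconstrained problem with $W$ of full row rank and prove convergence with rates of order $1/k$. H. Tao, F. Wu and W. Bian [6] obtain $o(1/k)$ for $W=I$. Both papers also bound a KKT residual, and both take $\nu$ below an explicit threshold. The difference operator of a two-dimensional image has neither full row rank nor full column rank, so it is excluded from [1–3, 5, 6].

In this paper $W$ is arbitrary, and we prove the following results.

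1. The SGD iterates converge for every $\nu>0$ and $\sigma>1/2$, provided they have an accumulation point. The error is $o(k^{-\tau(\sigma)})$, where
$$\tau(\sigma)=\begin{cases}1-\sigma,&1/2<\sigma\le 2/3,\\ 1/(3\sigma+1),&\sigma>2/3\end{cases}\tag{1.3}$$
(Theorem 3.3). For $\sigma>2/3$ this improves [2] even when $W=I$. Section 5 shows that no faster rate holds and that convergence can fail for $\sigma\le1/2$.

2. An accelerated algorithm has convergent iterates and error $o(1/k)$, using a smoothing function of $f$ and no proximal map of $f$ (Theorem 4.4). This removes the logarithm in [4] even for convex problems. The error is $O(k^{-1/(1-\theta)})$ under an error bound of rational order $\theta<1$, and it decays linearly for polyhedral losses.

3. With an adaptive $\nu$, the accelerated algorithm converges at these rates to a strong local minimizer of (1.1) (Theorem 4.5). For the $\ell_1$ loss this is a linearly convergent method that solves no subproblem and computes no projection.

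Several ingredients come from earlier work. Accelerated smoothing is due to Nesterov [7]. For convex problems, restarting over geometric accuracy levels, searching over unknown constants, and the exponent $1/(1-\theta)$ are developed in [8–12]. The local behavior of active branches of a minimum of convex functions was used by Dao and Tam [13]. The new steps are the analysis of the intervals on which the smoothing parameter is constant, the matching examples, and a two-threshold acceptance rule that makes the accelerated iterates converge.

**Notation.** $W_i$ is the $i$th row of $W$, $\|\cdot\|$ is the Euclidean or spectral norm, $P_X$ is the projection onto $X$, and $t_+=\max\{t,0\}$. A function is polyhedral if it is a maximum of finitely many affine functions. The letter $C$ denotes positive constants that do not depend on the iteration counters.

## 2. The continuous relaxation of problem (1.1)

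**Assumption 2.1.** The set $\Omega$ is nonempty, and $f:\mathbb R^n\to\mathbb R$ is convex and bounded below on $\Omega$.

This assumption is in force whenever (1.1) or (1.2) is considered.

### 2.1. Lifted stationary points

Put $\phi_1(t)=|t|/\nu$, $\phi_2(t)=1+(|t|-t)/\nu$ and $\phi_3(t)=1+(|t|+t)/\nu$. For $d\in\{1,2,3\}^p$ define
$$\Phi^d(Wx)=\sum_{i=1}^p\phi_{d_i}(W_ix),\qquad F_d(x)=f(x)+\lambda\Phi^d(Wx).$$
Each branch $F_d$ is convex, and $F=\min_dF_d$. The set of active branches at $x$ is $\mathcal A(x)=\{d:F_d(x)=F(x)\}$.

**Definition 2.2.** A point $\bar x\in\Omega$ is a *lifted stationary point* of (1.2) if it minimizes $F_d$ over $\Omega$ for some $d\in\mathcal A(\bar x)$.

By convexity, this is equivalent to the subdifferential inclusion used in [1, 2, 14].

**Lemma 2.3.** Let $F$ be a minimum of finitely many continuous functions $F_d$, and let $\bar x\in\mathbb R^n$.

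(i) There is $r\in(0,1]$ such that $\mathcal A(x)\subseteq\mathcal A(\bar x)$ whenever $\|x-\bar x\|<r$.

(ii) Let $\bar x$ be an accumulation point of $\{x^k\}$, and let $\epsilon_k\ge0$ be summable. Suppose that, for all large $k$,
$$\|x^k-\bar x\|<r\quad\Longrightarrow\quad\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\epsilon_k .$$
Then $x^k\to\bar x$.

*Proof.* (i) Each of the finitely many strict inequalities $F_d(\bar x)>F(\bar x)$ persists near $\bar x$.

(ii) Given $r'\in(0,r)$, choose a large $K$ with $\|x^K-\bar x\|^2+\sum_{k\ge K}\epsilon_k<r'^2$. By induction, $\|x^k-\bar x\|<r'$ for all $k\ge K$. □

### 2.2. The link between problems (1.1) and (1.2)

In this subsection $l\le0\le u$, and infinite bounds are allowed. For $I\subseteq\{1,\dots,p\}$ let $\Omega_I=\{x\in\Omega:W_ix=0,\ i\in I\}$ and
$$v(x)=\sum_{i=1}^p\big[(W_ix-u_i)_++(l_i-W_ix)_+\big],\qquad R_I(x)=\sum_{i\in I}|W_ix|+v(x).$$
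Hoffman's theorem [15] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the violation of the system. Since $0\in\Omega_I$, there is $H>0$ such that
$$\operatorname{dist}(x,\Omega_I)\le H R_I(x)\qquad\text{for all }x\in\mathbb R^n\text{ and all }I.\tag{2.1}$$

As in [2, 5], a *$\nu$-strong local minimizer* of (1.1) is a local minimizer $\bar x$ with $|W_i\bar x|\notin(0,\nu)$ for all $i$.

**Proposition 2.4.** (i) If $\bar x$ minimizes $f$ over $\Omega_I$ and $|W_i\bar x|\ge\nu$ for $i\notin I$, then $\bar x$ is a $\nu$-strong local minimizer of (1.1).

(ii) If $f$ is $L_f$-Lipschitz on $\Omega$ and $\nu<\lambda/(L_fH)$, then every lifted stationary point of (1.2) is a $\nu$-strong local minimizer of (1.1).

*Proof.* (i) Let $x\in\Omega$ be close to $\bar x$. If $x\in\Omega_I$, then $\|Wx\|_0=\|W\bar x\|_0$ and $f(x)\ge f(\bar x)$. Otherwise $\|Wx\|_0\ge\|W\bar x\|_0+1$, while $f(x)>f(\bar x)-\lambda$ by continuity.

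(ii) Let $d$ be as in Definition 2.2 and $I=\{i:d_i=1\}$. For $i\notin I$ we have $|W_i\bar x|\ge\nu$, and $\phi_{d_i}(W_ix)=1$ near $\bar x$. So $\bar x$ minimizes the convex function $f+(\lambda/\nu)R_I$ on $\Omega$ locally, hence globally. Comparison with $P_{\Omega_I}(\bar x)$ gives $(\lambda/\nu)R_I(\bar x)\le L_fHR_I(\bar x)$. Thus $R_I(\bar x)=0$, and (i) applies. □

**Remark 2.5.** The condition $\nu<\lambda\sigma_{\min}(W)/L_f$ used in [1, Theorem 2.5] does not ensure exactness when $p>n$. Take $W=(1,0.1)^\top$, $u=-l=(2,2)^\top$, $f(x)=1.5|x-1|$, $\lambda=1$ and $\nu=0.5$. The condition holds, but $\min_\Omega F_{\ell_0}=1.5>1.2=F(1)$. We therefore use no result of [1]. Since $H$ is usually unknown, Section 4.3 selects $\nu$ adaptively.

## 3. The smoothing gradient descent algorithm

In this section $W$ and $\nu>0$ are arbitrary, and $\Omega$ may be any nonempty closed convex set.

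### 3.1. Smoothing functions

**Definition 3.1.** A function $\tilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$ is a *smoothing function of $f$ on $\Omega$*, with constants $\kappa,L>0$, if:

(i) for $\mu>0$, $\tilde f(\cdot,\mu)$ is continuously differentiable, it is convex on $\Omega$, and its gradient is $L/\mu$-Lipschitz on $\Omega$;

(ii) for $x\in\Omega$, $\tilde f(x,\cdot)$ is $\kappa$-Lipschitz and $\tilde f(x,0)=f(x)$.

These conditions are part of [1, Definition 3.1]. We write $\tilde F(x,\mu)$ and $\tilde F_d(x,\mu)$ for $F(x)$ and $F_d(x)$ with $f(x)$ replaced by $\tilde f(x,\mu)$.

### 3.2. The algorithm with inexact subproblems

Let $E_k=\tilde F(x^k,\mu_{k-1})+\kappa\mu_{k-1}$.

> **Algorithm 1 (SGD).** Choose $x^0\in\Omega$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\rho>1$, $\sigma,\alpha>0$, $\beta\ge0$ and $0<\underline\gamma\le\bar\gamma$. For $k=0,1,\dots$:
>
> **Step 1.** Choose $\gamma_k\in[\underline\gamma,\bar\gamma]$ and $d^k\in\mathcal A(x^k)$.
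>
> **Step 2.** Put
> $$G_k(x)=\tilde f(x^k,\mu_k)+\langle\nabla\tilde f(x^k,\mu_k),x-x^k\rangle+\frac{\gamma_k}{2\mu_k}\|x-x^k\|^2+\lambda\Phi^{d^k}(Wx).$$
> Find $w\in\Omega$ with $G_k(w)\le\min\{G_k(x^k),\ \min_\Omega G_k+\beta\mu_k^3\}$. If $\tilde F_{d^k}(w,\mu_k)\le G_k(w)$, set $x^{k+1}=w$. Otherwise multiply $\gamma_k$ by $\rho$ and repeat Step 2.
>
> **Step 3.** If $E_{k+1}\le E_k-\alpha\mu_k^2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

The algorithm of [1] is the case $\beta=0$, with a particular choice of $d^k$. Let $\mathcal P$ be the set of indices at which the test in Step 3 fails. Let $\hat x^k$ be the exact minimizer of $G_k$ on $\Omega$ for the accepted value of $\gamma_k$.

### 3.3. Convergence analysis

The first lemma adapts the descent estimates of [1, 2] to inexact steps.

**Lemma 3.2.** Let $\sigma>1/2$. Then $\underline\gamma\le\gamma_k\le\Gamma:=\max\{\bar\gamma,\rho L\}$, the sequence $\{E_k\}$ is nonincreasing, $\mathcal P$ is infinite, and $\sum_k\mu_k^2<\infty$. Moreover, for all $y\in\Omega$,
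$$E_{k+1}\le F_{d^k}(y)+C\mu_k+\frac{\gamma_k}{2\mu_k}\big(\|y-x^k\|^2-\|y-\hat x^k\|^2\big),\tag{3.1}$$
$$\|x^{k+1}-\hat x^k\|\le C\mu_k^2,\tag{3.2}$$
$$E_{k+1}\le F_{d^k}(y)+C\mu_k+C\sqrt{\mu_k}\,\|y-x^k\|\qquad(k\in\mathcal P).\tag{3.3}$$

*Proof.* Step 2 accepts as soon as $\gamma_k\ge L$, which gives the bounds on $\gamma_k$. By induction, $\{\mu_k\}$ is nonincreasing and $\mu_k\ge\mu_0k^{-\sigma}$ for $k\ge1$. Step 2 gives
$$\tilde F(x^{k+1},\mu_k)\le G_k(x^{k+1})\le G_k(x^k)=\tilde F(x^k,\mu_k).$$
With Definition 3.1(ii), we obtain
$$E_{k+1}\le\tilde F(x^k,\mu_k)+\kappa\mu_k\le E_k,\qquad F(x^k)\le E_k\le F(x^k)+2\kappa\mu_{k-1}.\tag{3.4}$$
Hence $\alpha\sum_{k\notin\mathcal P}\mu_k^2\le E_0-\inf_\Omega F$. In particular $\mathcal P$ is infinite, since otherwise $\mu_k$ would be eventually constant. If $k'<k$ are consecutive elements of $\mathcal P$, then $\mu_k=\mu_0(k'+1)^{-\sigma}$. So $\sum_{k\in\mathcal P}\mu_k^2<\infty$ as well.

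The function $G_k$ is strongly convex with modulus $\gamma_k/\mu_k$, so
$$G_k(y)\ge G_k(\hat x^k)+\frac{\gamma_k}{2\mu_k}\|y-\hat x^k\|^2\qquad(y\in\Omega).$$
Taking $y=x^{k+1}$ gives (3.2). By convexity, $G_k(y)\le\tilde F_{d^k}(y,\mu_k)+\frac{\gamma_k}{2\mu_k}\|y-x^k\|^2$. Therefore
$$E_{k+1}\le\tilde F_{d^k}(y,\mu_k)+\kappa\mu_k+\beta\mu_k^3+\frac{\gamma_k}{2\mu_k}\big(\|y-x^k\|^2-\|y-\hat x^k\|^2\big),$$
which implies (3.1). For $k\in\mathcal P$, take $y=x^k$ in this inequality and use (3.4):
$$\frac{\gamma_k}{2\mu_k}\|x^k-\hat x^k\|^2\le E_k-E_{k+1}+\beta\mu_k^3<\alpha\mu_k^2+\beta\mu_k^3.$$
Thus $\|x^k-\hat x^k\|\le C\mu_k^{3/2}$. Now (3.3) follows from (3.1), because $\|y-x^k\|^2-\|y-\hat x^k\|^2\le2\|y-x^k\|\,\|x^k-\hat x^k\|$. □

**Theorem 3.3.** Let $\sigma>1/2$, and suppose that the sequence generated by Algorithm 1 has an accumulation point $\bar x$. Then $x^k\to\bar x$, and $\bar x$ is a lifted stationary point of (1.2). Furthermore,
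$$\mu_k=O\big(k^{-\min\{\sigma,2/3\}}\big),\qquad |F(x^k)-F(\bar x)|=o\big(k^{-\tau(\sigma)}\big),$$
where $\tau(\sigma)$ is given by (1.3).

*Proof.* Put $r_k=\|x^k-\bar x\|$, $e_k=E_k-F(\bar x)$ and $\tau=\tau(\sigma)$. By (3.4), applied along a subsequence converging to $\bar x$, the sequence $\{e_k\}$ decreases to $0$.

*Convergence.* Let $r$ be as in Lemma 2.3(i). If $r_k<r$, then $F_{d^k}(\bar x)=F(\bar x)$, and (3.1) with $y=\bar x$ gives
$$\|\hat x^k-\bar x\|^2\le r_k^2-\frac2\Gamma\mu_ke_{k+1}+C\mu_k^2.$$
In particular $\|\hat x^k-\bar x\|\le C$. By (3.2),
$$r_{k+1}^2\le r_k^2-\frac2\Gamma\mu_ke_{k+1}+C\mu_k^2.\tag{3.5}$$
Lemma 2.3(ii) yields $x^k\to\bar x$. So (3.5) holds for all large $k$, and summation gives
$$\eta_a:=\sum_{i\ge a}\mu_ie_{i+1}\longrightarrow0\qquad(a\to\infty).\tag{3.6}$$

*Stationarity.* Some $d$ equals $d^k$ for infinitely many $k\in\mathcal P$, and this $d$ belongs to $\mathcal A(\bar x)$. Passing to the limit in (3.3) along these indices gives $F_d(\bar x)=F(\bar x)\le F_d(y)$ for all $y\in\Omega$.

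*Intervals of constant smoothing.* Call $[a,b)$ a block if $a-1$ and $b-1$ are consecutive elements of $\mathcal P$. Every large $k$ lies in a block, and its left endpoint tends to infinity with $k$. On a block, $\mu_k=\mu:=\mu_0a^{-\sigma}$, and the test passes for $a\le k\le b-2$. Since $\{e_k\}$ is nonnegative and nonincreasing,
$$(k-a)\mu e_k\le\eta_a,\qquad e_k\ge\alpha\mu^2(b-1-k)\qquad(a\le k<b).\tag{3.7}$$
Take $k=a+h$ with $h=\lfloor(b-1-a)/2\rfloor$. Then $\alpha\mu^3h^2\le\eta_a$, so $b-a\le2+C\mu^{-3/2}$. Hence $b\le Ca^{\max\{1,3\sigma/2\}}$, and
$$\mu_k\le Cb^{-\min\{\sigma,2/3\}}\le C(k+1)^{-\min\{\sigma,2/3\}}\qquad(a\le k<b).\tag{3.8}$$

*The rate for $\sigma\le2/3$.* Since $\mu_i\ge\mu_0k^{-\sigma}$ for $i\le k$, we have $\frac12\mu_0k^{1-\sigma}e_k\le\eta_{\lfloor k/2\rfloor}\to0$.

*The rate for $\sigma>2/3$.* Let $k$ be large and lie in the block $[a,b)$. Apply (3.3) at the index $a-1$ with $y=\bar x$, and use (3.8):
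$$e_a\le C\mu_{a-1}+Cr_{a-1}\sqrt{\mu_{a-1}}=o(a^{-1/3}).$$
Note that $1/(3\tau)=\sigma+1/3>1$. If $k\le2a^{1/(3\tau)}$, then
$$k^\tau e_k\le2^\tau a^{1/3}e_a.$$
If $k>2a^{1/(3\tau)}$, then $k-a\ge k/2$ and $a^\sigma\le k^{3\sigma\tau}=k^{1-\tau}$. In this case (3.7) gives
$$k^\tau e_k\le2\eta_a/\mu_0.$$
Both bounds tend to zero.

Thus $e_k=o(k^{-\tau})$ for every $\sigma>1/2$. Finally, $|F(x^k)-F(\bar x)|\le e_k+2\kappa\mu_{k-1}$ by (3.4), and $\tau<\min\{\sigma,2/3\}$. □

An accumulation point exists whenever $\Omega$ is bounded or $f$ has bounded level sets on $\Omega$. The proof does not require the branches $d^k$ to stabilize, which is why it needs no condition on $W$ or $\nu$.

## 4. An accelerated smoothing algorithm

### 4.1. The algorithm

We work in a setting that covers both (1.2) and the penalized problem of Section 4.3.

**Assumption 4.1.** The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $F$ is a minimum of finitely many convex functions $F_d:\mathbb R^n\to\mathbb R$ and is bounded below on $X$. There are known constants $\kappa_*,L_*>0$ and, for each $d$ and $\mu\in(0,\bar\mu]$, a continuously differentiable function $h_{d,\mu}$ such that, on $X$, $h_{d,\mu}$ is convex, $|h_{d,\mu}-F_d|\le\kappa_*\mu$, and $\nabla h_{d,\mu}$ is $L_*/\mu$-Lipschitz.

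For (1.2), take $X=\Omega$, replace $f$ by $\tilde f$, and replace each $|t|$ by
$$\psi(t,\mu)=\begin{cases}|t|,&|t|>\mu,\\ t^2/(2\mu)+\mu/2,&|t|\le\mu.\end{cases}\tag{4.1}$$
Then $\kappa_*=\kappa+\lambda p/(2\nu)$ and $L_*=L+\lambda\|W\|^2/\nu$ are valid constants.

The basic step is a short run of the accelerated method of Auslender and Teboulle [16].

> **Trial $T(x,\delta,N)$.** Choose $d\in\mathcal A(x)$. Put $\varepsilon=\delta/40$, $\mu=\varepsilon/\kappa_*$, $h=h_{d,\mu}$ and $w_0=z_0=x$. For $i=1,\dots,N$, set $a_i=i\mu/(2L_*)$ and compute
> $$y_i=\tfrac{i-1}{i+1}w_{i-1}+\tfrac2{i+1}z_{i-1},\qquad z_i=P_X\big(z_{i-1}-a_i\nabla h(y_i)\big),\qquad w_i=\tfrac{i-1}{i+1}w_{i-1}+\tfrac2{i+1}z_i.$$
> The trial *succeeds* if $h(w_N)\le h(x)-36\varepsilon$. It then returns the **first** $w_i$ with $h(w_i)\le h(x)-22\varepsilon$. Otherwise it *fails* and returns $x$.

The returned point is in general not $w_N$. The gap between the two thresholds will compensate for the smoothing error in the distance estimate.

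> **Algorithm 2.** Choose $x\in X$ and $\delta_0\in(0,40\kappa_*\bar\mu]$, and put $\delta_m=2^{-m}\delta_0$. For each epoch $j=1,2,\dots$ and each level $m=1,\dots,2^j$, perform the update $x\leftarrow T(x,\delta_m,N_{j,m})$ twice, where
> $$N_{j,m}=\Bigg\lceil\sqrt{\frac{2^j}{m}}+\sum_{q,s=1}^{j}\frac{2^{\,j-q-s}}{(1+|m-qj/s|)^2}\Bigg\rceil.\tag{4.2}$$

Each inner step uses one gradient, one function value and one projection. Let $x(k)$ be the current point $x$ after $k$ inner steps in total, including those of failed trials. For every real $t$ we have $\sum_m(1+|m-t|)^{-2}<4$, so $\sum_mN_{j,m}\le7\cdot2^j$. Consequently,
$$k\le28\cdot2^j\qquad\text{throughout epoch }j.\tag{4.3}$$

### 4.2. Convergence analysis

Put $Q=40\sqrt{\kappa_*L_*}$.

**Lemma 4.2.** Consider a trial $T(x,\delta,N)$ with branch $d$ and output $x^+$, and let $y\in X$.

(i) If the trial succeeds, then $F(x^+)\le F(x)-\delta/2$.

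(ii) Suppose $\Delta:=F(x)-F_d(y)\ge\delta$. Then $h(w_i)\le h(x)-36\varepsilon$ whenever $Q\|y-x\|/\Delta\le i\le N$. In particular, the trial succeeds if $N\ge Q\|y-x\|/\Delta$.

(iii) Suppose the trial succeeds with $x^+=w_i$, and $F_d(y)\le F(x^+)$. Then
$$\|x^+-y\|^2\le\|x-y\|^2+2i^2\delta^2/Q^2.\tag{4.4}$$
If in addition $y$ minimizes $F_d$ on $X$, then (4.4) holds with $i^2$ replaced by $1$.

*Proof.* Let $A_i=a_1+\dots+a_i=i(i+1)\mu/(4L_*)$ and $A_0=0$. Then $a_i/A_i=2/(i+1)$ and $(L_*/\mu)a_i^2\le A_i$. Let $H_i$ be the linearization of $h$ at $y_i$. Since $w_i-y_i=(a_i/A_i)(z_i-z_{i-1})$,
$$\begin{aligned}A_ih(w_i)&\le A_{i-1}H_i(w_{i-1})+a_iH_i(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\&\le A_{i-1}h(w_{i-1})+a_ih(y)+\tfrac12\|y-z_{i-1}\|^2-\tfrac12\|y-z_i\|^2.\end{aligned}$$
The first line uses the Lipschitz continuity of $\nabla h$. The second uses convexity and the fact that $z_i$ minimizes $a_iH_i+\frac12\|\cdot-z_{i-1}\|^2$ on $X$. Summation gives the standard estimate
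$$2A_i\big(h(w_i)-h(y)\big)+\|z_i-y\|^2\le\|x-y\|^2\qquad(y\in X).\tag{4.5}$$

(i) We have $F(x^+)\le h(x^+)+\varepsilon\le h(x)-21\varepsilon\le F(x)-20\varepsilon$.

(ii) Put $y'=x+(\delta/\Delta)(y-x)$. By convexity $F_d(y')\le F(x)-\delta$, so $h(y')\le h(x)-38\varepsilon$. For the stated indices, (4.5) gives
$$h(w_i)-h(y')\le\frac{\|y'-x\|^2}{2A_i}\le\frac{80\kappa_*L_*\delta\,\|y-x\|^2}{i^2\Delta^2}\le2\varepsilon.$$

(iii) Put $g_\ell=h(w_\ell)-h(y)$. Since $w_i=A_i^{-1}\sum_{\ell=1}^ia_\ell z_\ell$, inequality (4.5) and convexity of the squared norm give
$$\|w_i-y\|^2\le\|x-y\|^2-\frac2{A_i}\sum_{\ell=1}^ia_\ell A_\ell g_\ell.\tag{4.6}$$
By the choice of $i$, we have $g_\ell\ge g_i\ge F_d(w_i)-F_d(y)-2\varepsilon\ge-2\varepsilon$ for $\ell\le i$. The right side of (4.6) therefore exceeds $\|x-y\|^2$ by at most $4\varepsilon A_i=i(i+1)\delta^2/Q^2$. This proves (4.4).

Now let $y$ minimize $F_d$ on $X$. Only $i\ge2$ needs proof. Success gives $h(y)\le h(w_N)+2\varepsilon\le h(x)-34\varepsilon$, so $g_\ell>12\varepsilon$ for all $\ell<i$. Also $g_i\ge-2\varepsilon$ and
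$$\frac{a_iA_i}{a_{i-1}A_{i-1}}=\frac{i(i+1)}{(i-1)^2}\le6.$$
Hence the sum in (4.6) is nonnegative. □

By Lemma 4.2(i), $F(x(k))$ decreases to a finite limit $F^*$, and the values of $\delta$ in the successful trials have a finite sum. Let $\Delta_j$ be the value of $F-F^*$ at the start of epoch $j$. Then $\Delta_j\to0$.

**Lemma 4.3.** Let $\Delta_j\le\delta_0$ and $1\le M\le2^j$. Suppose that, in epoch $j$, each trial at a level $m\le M$ succeeds whenever its starting point satisfies $F(x)-F^*\ge\delta_m$. Then $\Delta_{j+1}\le\delta_M$.

*Proof.* Suppose $F-F^*\le\delta_{m-1}=2\delta_m$ before level $m\le M$. Either $F-F^*<\delta_m$ at the start of one of its two trials, or both succeed and together decrease $F$ by at least $\delta_m$. In both cases $F-F^*\le\delta_m$ afterwards. The claim follows by induction. □

Let $S_d=\{y\in X:F_d(y)\le F^*\}$. We say that an *error bound of order $\theta\in(0,1]$* holds at $\bar x$ if there is $c>0$ such that
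$$\operatorname{dist}(x,S_d)\le c\,\big(F_d(x)-F^*\big)_+^{\theta}\tag{4.7}$$
for all $d\in\mathcal A(\bar x)$ and all $x\in X$ near $\bar x$. Algorithm 2 uses neither $c$ nor $\theta$.

**Theorem 4.4.** Let Assumption 4.1 hold, and suppose that $\{x(k)\}$ has an accumulation point $\bar x$.

(i) The sequence converges to $\bar x$, and $\bar x$ minimizes $F_d$ on $X$ for some $d\in\mathcal A(\bar x)$. For (1.2), $\bar x$ is thus a lifted stationary point.

(ii) We have $0\le F(x(k))-F(\bar x)=o(1/k)$.

(iii) If (4.7) holds with a rational $\theta\in(0,1)$, then $F(x(k))-F(\bar x)=O(k^{-1/(1-\theta)})$.

(iv) If (4.7) holds with $\theta=1$, then $F(x(k))-F(\bar x)$ and $\|x(k)-\bar x\|$ are $O(\zeta^k)$ for some $\zeta\in(0,1)$.

If $X$ and all $F_d$ are semialgebraic, then (iii) or (iv) applies. If they are polyhedral, then an accumulation point always exists and (iv) applies.

*Proof.* By continuity, $F^*=F(\bar x)$.

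(i) Let $r$ be as in Lemma 2.3(i). Consider a successful trial that starts at a point $x$ with $\|x-\bar x\|<r$. Its branch $d$ satisfies $F_d(\bar x)=F^*\le F(x^+)$, so Lemma 4.2(iii) applies with $y=\bar x$. We claim that, apart from finitely many such trials,
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2+C\delta^2.\tag{4.8}$$
If $\bar x$ minimizes $F_d$ on $X$, this is the last assertion of Lemma 4.2(iii). For each other branch $d\in\mathcal A(\bar x)$, fix $y^d\in X$ with $F_d(y^d)<F^*$. All sufficiently late successful trials have $\delta\le F^*-F_d(y^d)$. By Lemma 4.2(ii), the index of the returned point then satisfies
$$i\le\Big\lceil\frac{Q(1+\|y^d-\bar x\|)}{F^*-F_d(y^d)}\Big\rceil.$$
So (4.4) gives (4.8) in this case too. Failed trials do not move the point, and the errors in (4.8) are summable. Lemma 2.3(ii), applied to the sequence of trial outputs, yields $x(k)\to\bar x$.

At a fixed level $m$ only finitely many trials succeed, and $N_{j,m}\to\infty$ as $j\to\infty$. We can therefore select a sequence of failed trials such that
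$$\delta\to0,\qquad N\to\infty,\qquad\text{and all of them use the same branch }d.\tag{4.9}$$
This branch is active at $\bar x$. If some $y\in X$ had $F_d(y)<F^*$, these trials would eventually succeed by Lemma 4.2(ii). So $\bar x$ minimizes $F_d$ on $X$.

(ii) Let $\rho_j\to0$ be the largest distance from $\bar x$ to a starting point of a trial in epoch $j$. For large $j$, all branches used are active at $\bar x$. By Lemma 4.2(ii) with $y=\bar x$, the hypothesis of Lemma 4.3 holds if
$$N_{j,m}\ge Q\rho_j2^m/\delta_0\qquad(m\le M).$$
Fix an integer $B\ge0$. The term $q=s=1$ in (4.2) gives, for $m\le j+B$,
$$2^{-m}N_{j,m}\ge\inf_{t\ge-B}\frac{2^{t-2}}{(1+|t|)^2}>0.$$
Thus $M=j+B$ is admissible for large $j$, and $\limsup_j2^j\Delta_{j+1}\le2^{-B}\delta_0$. Since $B$ is arbitrary, $\Delta_j=o(2^{-j})$. Now use (4.3).

(iii) Consider a late trial at level $m$ with $F(x)-F^*\ge\delta_m$, and put $y=P_{S_d}(x)$. By (4.7),
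$$\frac{\|y-x\|}{F(x)-F_d(y)}\le c\,(F(x)-F^*)^{\theta-1}\le c\,\delta_m^{\theta-1}.$$
So Lemma 4.3 applies provided that
$$N_{j,m}\ge C_0\,2^{(1-\theta)m}\quad(m\le M),\qquad C_0:=Qc\,\delta_0^{\theta-1}.\tag{4.10}$$
Write $1-\theta=s/q$ with positive integers $s<q$. For $j\ge q$ and $t=qj/s-m\ge0$, formula (4.2) gives
$$2^{-(1-\theta)m}N_{j,m}\ge2^{-q-s}\,\frac{2^{st/q}}{(1+t)^2}.$$
The right side exceeds $C_0$ for all $t\ge B$, where $B$ does not depend on $j$. Taking $M=\lfloor qj/s-B\rfloor$ gives $\Delta_{j+1}\le C2^{-j/(1-\theta)}$ for large $j$. Now use (4.3).

(iv) For $\theta=1$, condition (4.10) reads $N_{j,m}\ge C_0$. By the first term of (4.2), it holds for $m\le c_12^j$, where $c_1=\min\{1,C_0^{-2}\}$. Hence, for large $j$,
$$\Delta_{j+1}\le\delta_02^{-\lfloor c_12^j\rfloor}.\tag{4.11}$$
A successful trial in epoch $j$ has $\delta\le2\Delta_j$. Applying (4.4) with $y=P_{S_d}(x)$ gives
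$$\|x^+-x\|\le2\|x-y\|+\sqrt2N\delta/Q\le(2c+3N/Q)\Delta_j.$$
The path length in epoch $j$ is therefore at most $C2^jΔ_j$. By (4.11), the total path length from epoch $j$ onward is at most $C2^{-c_22^j}$ for some $c_2>0$. Together with (4.3), this proves (iv).

For semialgebraic data we use the Łojasiewicz inequality [17, Corollary 2.6.7]. It states that if $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^q\le C|\varphi_1|$ for some integer $q\ge1$. Apply it to $\varphi_1=(F_d-F^*)_+$ and $\varphi_2=\operatorname{dist}(\cdot,S_d)$ on $\{x\in X:\|x-\bar x\|\le1\}$. Taking the largest $q$ over $d\in\mathcal A(\bar x)$ gives (4.7) with $\theta=1/q$.

Finally, let the data be polyhedral, and do not assume an accumulation point. Every branch $d$ used infinitely often satisfies $-\infty<\inf_XF_d\le F^*$. The infimum is attained, so $S_d$ is a nonempty polyhedron. For such branches, Hoffman's theorem gives (4.7) with $\theta=1$ on all of $X$. Only these branches occur in late trials, so (4.11) and the path length estimate remain valid. Hence the sequence converges, at the rates in (iv). □

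The censored regression loss $\frac1m\sum_i|(A_ix)_+-b_i|$ considered in [1] is not convex in general, but Theorem 4.4 covers it. Indeed, $|t_+-b|$ equals $\min\{|t-b|,\,b+t_+\}$ for $b\ge0$ and $t_+-b$ for $b<0$. The relaxed objective is thus a minimum of finitely many polyhedral functions, which can be smoothed by (4.1). Algorithm 2 converges linearly to a point that minimizes one of its active branches.

### 4.3. Adaptive choice of the cap parameter

We return to (1.1) with $l\le0\le u$. Let $X\supseteq\Omega$ be a polyhedron on which $f$ is bounded below, is Lipschitz with a possibly unknown constant $L_f$, and has a smoothing function. For the $\ell_1$ loss one can take $X=\mathbb R^n$, and then no projection is needed. Define
$$F^\nu=f+\lambda\Phi(W\cdot)+\frac\lambda\nu v=\min_IF_I^\nu,\qquad F^\nu_I=f+\frac\lambda\nu R_I+\lambda(p-|I|).$$
At a point $x$ we use the active branch $I(x)=\{i:|W_ix|<\nu\}$, and we write $R(x)=R_{I(x)}(x)$. Smoothing $|t|$ by $\psi$ and $t_+$ by $(t+\psi)/2$ verifies Assumption 4.1 with
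$$\kappa_*=\kappa+\lambda p/\nu,\qquad L_*=L+2\lambda\|W\|^2/\nu.\tag{4.12}$$

> **Algorithm 3.** Choose $\nu\in(0,1]$ and $\delta_0\in(0,40\kappa\bar\mu]$, and run Algorithm 2 on $F^\nu$. After each failed trial $T(x,\delta,N)$ with
> $$N\ge1/\nu\qquad\text{and}\qquad\lambda R(x)\ge2\nu\delta,\tag{4.13}$$
> halve $\nu$, update (4.12), and continue. At the end of epoch $j$, report a point $\check x^j$ with the least value of $R$ among the starting points of its trials.

**Theorem 4.5.** Algorithm 3 halves $\nu$ only finitely many times. Let $\nu$ be the final value. Suppose that the iterates have an accumulation point, which is automatic if $\Omega$ is bounded or $f$ is polyhedral. Then:

(i) The iterates converge to a $\nu$-strong local minimizer $\bar x$ of (1.1), and the conclusions of Theorem 4.4 hold for $F^\nu$.

(ii) For large $j$ we have $I(\check x^j)=\bar I:=\{i:W_i\bar x=0\}$. If $k$ is the number of inner steps up to the end of epoch $j$, then
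$$|f(\check x^j)-f(\bar x)|+\operatorname{dist}(\check x^j,\Omega_{\bar I})=o(1/k).$$
In cases (iii) and (iv) of Theorem 4.4, the right side improves to $O(k^{-1/(1-\theta)})$ and to $O(\zeta^k)$ for some $\zeta\in(0,1)$, respectively.

*Proof.* Suppose that $\nu\le\lambda/(2L_fH)$ and that a trial satisfies (4.13). Put $I=I(x)$ and $y=P_{\Omega_I}(x)$. By (2.1),
$$\Delta:=F^\nu(x)-F_I^\nu(y)\ge\Big(\frac\lambda\nu-L_fH\Big)R(x)\ge\frac{\lambda R(x)}{2\nu}\ge\delta,$$
and
$$\frac{Q\|y-x\|}{\Delta}\le\frac{2H\nu Q}{\lambda}\le C_1.$$
By (4.12), $C_1$ can be chosen independently of $\nu\in(0,1]$. If also $\nu\le1/C_1$, then $N\ge C_1$, and the trial succeeds by Lemma 4.2(ii). So no halving occurs once $\nu\le\min\{\lambda/(2L_fH),1/C_1\}$.

After the last halving, the method is Algorithm 2 for a fixed function $F^\nu$. The proof of Theorem 4.4 involves only late epochs, so that theorem applies. If $f$ is polyhedral, it provides an accumulation point. If $\Omega$ is bounded, then (2.1) with $I=\emptyset$ shows that $F^\nu$ has bounded level sets on $X$, so again an accumulation point exists.

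(i) Take the failed trials in (4.9), with common branch $I$. The limit $\bar x$ minimizes $F_I^\nu$ on $X$. Eventually these trials have $N\ge1/\nu$ and cause no halving, so $R_I(x)<2\nu\delta/\lambda\to0$. Hence $\bar x\in\Omega_I$, and $\bar x$ minimizes $f$ on $\Omega_I$. Since $I=I(x)$ along these trials, $|W_i\bar x|\ge\nu$ for $i\notin I$. Proposition 2.4(i) applies.

(ii) For large $j$, let $m$ be the largest level with $m\le\nu^22^j$ and $\delta_m>2\Delta_j$. The trials at this level fail by Lemma 4.2(i), and $N_{j,m}\ge\sqrt{2^j/m}\ge1/\nu$. Since no halving occurs,
$$R(\check x^j)<\frac{2\nu\delta_m}{\lambda}\le C\big(\Delta_j+2^{-\nu^22^j}\big).\tag{4.14}$$
We have $\check x^j\to\bar x$, so eventually $\bar I\subseteq I(\check x^j)$. For large $j$, an index in $I(\check x^j)\setminus\bar I$ would force $R(\check x^j)\ge\nu/2$, contradicting (4.14). Thus $I(\check x^j)=\bar I$ for large $j$, and
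$$0\le F^\nu(\check x^j)-F^\nu(\bar x)=f(\check x^j)-f(\bar x)+\frac\lambda\nu R(\check x^j)\le\Delta_j.$$
The claims follow from this inequality, (2.1), (4.3), (4.14), and the bounds on $\Delta_j$ in the proof of Theorem 4.4. □

## 5. Examples

The following examples show that Theorem 3.3 is sharp. In both, $n=p=1$, $W=1$, $\lambda=1$ and $\nu=1/2$, and Algorithm 1 is run with $\beta=0$ and $\gamma_k=1$. The first is in the spirit of known constructions of slowly converging convex gradient flows [18]. Here we must also control the times at which the smoothing parameter is reset.

**Example 5.1. (The rate is sharp.)** *Let $\sigma>1/2$, and let $\omega_k>0$ tend to zero. There are a compact interval $\Omega$, a convex $1$-Lipschitz loss, a smoothing function and admissible parameters such that the iterates of Algorithm 1 converge to a point $\bar x$ and*
$$\limsup_{k\to\infty}\frac{F(x^k)-F(\bar x)}{\omega_k\,k^{-\tau(\sigma)}}=\infty.$$

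*Proof.* Write $\tau=\tau(\sigma)$. Replacing $\omega_k$ by $\sup_{i\ge k}\omega_i$, we may assume that it is nonincreasing. Choose $j_1<j_2<\cdots$ with $\omega_{j_i}\le8^{-i}$. Put $\xi_{j_i}=2^{-i}$, and $\xi_j=2^{-j}$ for all other $j\ge1$. Then $\sum_j\xi_j<\infty$ and $\limsup_j\xi_j^2/\omega_j=\infty$. It suffices to construct an instance, a constant $c>0$ and indices $k_j\ge j$ with
$$k_j^\tau\big(F(x^{k_j})-F(\bar x)\big)\ge c\,\xi_j^2.\tag{5.1}$$

*Prescribing the slopes.* Let $\alpha=1$, $\mu_0=\bar\mu=1/2$ and $s_0=1$. At step $k$ we either *hold*, setting $s_{k+1}=s_k$, or *drop*, setting $s_{k+1}=(1-\mu_k)s_k$. We say that the step passes if
$$s_k(s_k+s_{k+1})/2\ge\mu_k.\tag{5.2}$$
In that case $\mu_{k+1}=\mu_k$. Otherwise $\mu_{k+1}=\frac12(k+1)^{-\sigma}$. Suppose the choices are made so that
$$s_k\to0,\qquad\sum_k\mu_ks_k<\infty.\tag{5.3}$$

Put $t_k=\sum_{i\ge k}\mu_is_i$. Define $g$ by $g(0)=0$ and the following derivative: $g'=0$ on $(-\infty,0]$, $g'=1$ on $[t_0,\infty)$, $g'(t_k)=s_k$, and $g'$ is affine on each $[t_{k+1},t_k]$. Then $g'$ is continuous and its slopes are $0$ or $1$. So $g$ is convex, and both $g$ and $g'$ are $1$-Lipschitz.

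Take $f(x)=g(x-1)$, $\tilde f(x,\mu)=f(x)-\mu$, $\kappa=1$, $L=1/2$, $\Omega=[-t_0-2,t_0+2]$ and $x^0=1+t_0$. Then $E_k=F(x^k)$, and no backtracking occurs. On $[1,\infty)$ the active branch of the penalty is constant. By induction, Algorithm 1 produces $x^k=1+t_k$ and the prescribed $\mu_k$, because its descent test is exactly (5.2). Thus $\bar x=1$ and
$$F(x^k)-F(\bar x)=\sum_{i\ge k}\mu_is_i\,\frac{s_i+s_{i+1}}2.\tag{5.4}$$
At a drop, $\mu_ks_k=s_k-s_{k+1}$, so all drops together contribute at most $1$ to the sum in (5.3). It remains to choose the steps, which we do in rounds $j=1,2,\dots$.

*The case $\sigma\le2/3$.* In round $j$, drop until the slope $s$ is at most $2^{-j}$. Then hold until the sum of $\mu_is$ over this hold reaches $\xi_j$, and call the current index $k_j$. Then perform a second hold of the same kind. Each phase is finite, because $\mu_k\ge\frac12k^{-\sigma}$ is not summable.

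Each hold contributes at most $\xi_j+2^{-j}$ to the sum in (5.3), so (5.3) holds. By (5.4) and the second hold, the error at $k_j$ is at least $\xi_js$. By the first hold and the bound on $\mu_k$ in Theorem 3.3,
$$\xi_j\le s\sum_{i<k_j}\mu_i\le Cs\,k_j^{1-\sigma}.$$
This proves (5.1).

*The case $\sigma>2/3$.* Round $j$ begins with a smoothing parameter $m_j$ and a slope $s$ satisfying $s^2\ge m_j$. This is true for $j=1$. The round has four phases.

1. Drop while $s^2>4m_j$. A drop at most halves the slope, so these steps pass. The phase ends with $m_j\le s^2\le4m_j$.

2. Hold for $\lceil\xi_jm_j^{-3/2}+(8/m_j)^{1/\sigma}\rceil$ steps. These steps pass.

3. Drop until a step fails, and let $b$ be the index just after that step. Step $b-2$ passed, so $s_{b-2}\ge\sqrt{m_j}$ and $s_b\ge\sqrt{m_j}/4$. By the length of phase 2, the new parameter $m_{j+1}=\frac12b^{-\sigma}$ satisfies
$$m_{j+1}\le m_j/16\le s_b^2,\qquad m_{j+1}\le\xi_j^{-\sigma}m_j^{3\sigma/2}.\tag{5.5}$$

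4. Hold for $2n_j$ steps, where $n_j=\lceil\xi_j/(m_{j+1}\sqrt{m_j})\rceil$, and put $k_j=b+n_j$. By (5.5) these steps pass, and round $j+1$ begins as required.

In phases 2 and 4 the slope is at most $2\sqrt{m_j}$. Their contribution to the sum in (5.3) is therefore at most
$$C\big(\xi_j+m_j^{3/2-1/\sigma}+m_j^{3/2}\big).$$
Since $\sigma>2/3$ and $m_{j+1}\le m_j/16$, condition (5.3) holds. By (5.4) and (5.5),
$$F(x^{k_j})-F(\bar x)\ge n_jm_{j+1}s_b^2\ge\frac{\xi_j\sqrt{m_j}}{16},\qquad k_j\ge n_j\ge\xi_j^{1+\sigma}m_j^{-(3\sigma+1)/2}.$$
Since $\xi_j\le1$ and $(1+\sigma)\tau\le1$, we get $k_j^\tau\ge\xi_j/\sqrt{m_j}$. So (5.1) holds with $c=1/16$. □

**Example 5.2. (The condition $\sigma>1/2$ is necessary.)** *For each $\sigma\in(0,1/2]$, Algorithm 1 can generate a bounded sequence that does not converge.*

*Proof.* Let $\Omega=[0,4]$, $f=0$, $c(\mu)=2+\sin(\ln\mu)$ and
$$\tilde f(x,\mu)=\frac\mu2\big(x-c(\mu)\big)^2\quad(0<\mu\le1),\qquad\tilde f(x,0)=0.$$
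Definition 3.1 holds with $\kappa=8$ and $L=1$. Take $x^0=2$, $\mu_0=1$ and $\alpha=21$. By induction,
$$x^{k+1}=x^k+\mu_k^2\big(c(\mu_k)-x^k\big)\in[1,3].$$
By Definition 3.1(ii) and convexity, $E_k-E_{k+1}\le16(\mu_{k-1}-\mu_k)+4\mu_k^3$. We have $\mu_{-1}=\mu_0=\mu_1$, and for $k\ge2$,
$$(k-1)^{-\sigma}-k^{-\sigma}\le\frac{\sigma k^{-\sigma}}{k-1}\le k^{-2\sigma}.$$
By induction, every test fails, and $\mu_k=k^{-\sigma}$ for $k\ge1$.

There are arbitrarily large integers $K$ with $c(\mu_k)\ge5/2$ for all $k\in[K,2K]$, and others with $c(\mu_k)\le3/2$ on that range. If $\{x^k\}$ converged, then on infinitely many of these ranges $c(\mu_k)-x^k$ would have constant sign and modulus at least $1/4$. On each of them,
$$|x^{2K}-x^K|\ge\frac14\sum_{k=K}^{2K-1}\frac1k\ge\frac18,$$
which contradicts convergence. □

## 6. Conclusions

For an arbitrary matrix $W$ and cap parameter $\nu$, bounded SGD iterates converge to a lifted stationary point when $\sigma>1/2$, and they may fail to converge otherwise. The sharp worst-case rate is $o(k^{-\max\{1-\sigma,\,1/(3\sigma+1)\}})$, with a change of regime at $\sigma=2/3$. The accelerated algorithm keeps convergence of the iterates and improves the rate to $o(1/k)$. It is polynomially faster for semialgebraic losses and linearly convergent for polyhedral ones. Its adaptive version reaches a strong local minimizer of the cardinality penalized problem at the same rates.

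All rates here are asymptotic, and their constants depend on the instance and on the run. The accelerated algorithms require the smoothing constants $\kappa$ and $L$. We do not claim that their rates are optimal, and we have not tested them numerically.
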